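# A SHORT PROOF OF A COMPARISON THEOREM FOR ACCELERATED RELAXATION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=I-B\in\mathbb C^{n,n}$, with $\operatorname{diag}(B)=\mathbf 0$, be a non-Hermitian matrix whose Hermitian part is positive definite. The eigenvalues of the relaxation matrices generated by the Hermitian splitting of $A$ lie in known rectangles $\Omega_\omega$. Eiermann, Niethammer, and Varga showed that, for $\omega$ in the interval of guaranteed convergence, each nondegenerate rectangle $\Omega_\omega$ has a strictly larger asymptotic convergence factor than the segment $\Omega_1$. This note proves their theorem directly from the definitions, by means of the ellipse inscribed in $\Omega_\omega$. No Green's functions, Riemann mapping theorem, or general comparison theorems are needed. The proof covers a larger interval of relaxation factors, gives an explicit gap, and identifies the cases of equality. A short proof of the same authors' result on a hybrid scheme for the skew-Hermitian splitting is also included.

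**Key words.** non-Hermitian linear systems, relaxation methods, Hermitian splittings, $k$-step methods, asymptotic convergence factor

**AMS(MOS) subject classification.** 65F10

## 1. Introduction.

Consider the linear system

$$A\mathbf x=\mathbf b\qquad(A=I-B\in\mathbb C^{n,n},\ \operatorname{diag}(B)=\mathbf 0),\tag{1.1}$$

and put $F:=(B+B^*)/2$ and $G:=(B-B^*)/2$. We assume throughout that $A$ is *non-Hermitian* and that $I-F$ is positive definite. Relaxation of the *Hermitian splitting* $A=(I-F)-G$ leads to the iteration matrices

$$\mathcal T_\omega^h:=(I-\omega F)^{-1}\{(1-\omega)I+\omega G\}.$$

Niethammer and Varga [9] enclosed their spectra in rectangles $\Omega_\omega$. Eiermann, Niethammer, and Varga [2] then asked which of these rectangles permits the fastest acceleration.

To state the question precisely, we recall some terminology from [2]. A *$k$-step method* $P$, applied to a basic iteration $\mathbf x_m=T\mathbf x_{m-1}+\mathbf c$ with $1\notin\sigma(T)$, has the form

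$$\mathbf y_m:=\mu_{m,0}(T\mathbf y_{m-1}+\mathbf c)+\sum_{j=1}^k\mu_{m,j}\mathbf y_{m-j}\qquad(m=1,2,\dots),\tag{1.2}$$

where $\sum_{j=0}^k\mu_{m,j}=1$ and $\mu_{m,j}=0$ for $j>m$. By induction, the errors $\mathbf e_m:=(I-T)^{-1}\mathbf c-\mathbf y_m$ satisfy $\mathbf e_m=p_m(T)\mathbf e_0$, where the polynomials $p_m$ depend only on $P$, and

$$\deg p_m\le m,\qquad p_m(1)=1.\tag{1.3}$$

The *asymptotic convergence factor* of a compact set $\Omega\subset\mathbb C\setminus\{1\}$ is

$$\kappa(\Omega):=\inf_P\ \sup_{\sigma(T)\subseteq\Omega}\ \limsup_{m\to\infty}\|p_m(T)\|^{1/m},\tag{1.4}$$

where all $k\ge1$ and matrices $T$ of all orders are admitted.

Theorem 1 of [2] asserts that $\kappa(\Omega_\omega)>\kappa(\Omega_1)$ for the rectangles with $\omega\ne1$ in the interval of guaranteed convergence, and it gives $\kappa(\Omega_1)$ explicitly. The proof there observes that one side of $\Omega_\omega$ is an image of $\Omega_1$ under an affine map fixing $1$. It then imports three results: the *strict* monotonicity of $\kappa$ under inclusion [1, Prop. 3], the behavior of $\kappa$ under polynomial maps [1, Lemma 4 and Thm. 6], and the value of $\kappa$ for a segment [8, Ex. 2]. The difficulty lies in the first and third of these. They belong to the general theory that expresses $\kappa$ through Green's functions and exterior conformal maps (see [5] for the use of this theory in the analogous question for SOR).

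We keep the affine observation of [2], as identity (2.4) below, but replace the side of the rectangle by its *inscribed ellipse*. Strictness then reduces to the inequality $q+q^{-1}>2$ for $0<q<1$, and the same computation gives the sharp lower bound for $\Omega_1$. None of the three imported results is used. Our only tools beyond calculus and linear algebra are Poisson's formula for the disk and Fatou's lemma.

The individual devices are classical. The Joukowski parametrization of an ellipse is standard in the study of Chebyshev acceleration (cf. [3], [7]). Combining it with the maximum principle goes back to Bernstein, and the version for a disk is known as Zarantonello's lemma (cf. [10]). The two-step method below is the usual second-order Richardson method (cf. [4], [8]). Lemma 2.1 is a weak form of Leja's polynomial lemma [6], and we prove it in full.

The note is arranged as follows. In §2, we prove the theorem on the Hermitian splitting and illustrate it with an example. In §3, which is independent of §2, we obtain the result of [2] on the skew-Hermitian splitting by completing two squares.

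## 2. The Hermitian splitting.

Let $\alpha$ and $\beta$ be the smallest and largest eigenvalues of $F$. Since $F$ has trace zero and $I-F$ is positive definite, we have $\alpha\le0\le\beta<1$. Since $G$ is normal and nonzero, its spectral radius $\rho(G)$ is positive. For $0<\omega<1/\beta$ (with $1/0:=\infty$), put

$$c:=\frac{1-\omega}{1-\omega\alpha},\qquad d:=\frac{1-\omega}{1-\omega\beta},\qquad f:=\frac{\omega\rho(G)}{1-\omega\beta},$$

so that $c<1$, $d<1$, and $f>0$. The rectangles of [9] are

$$\Omega_\omega:=\{z\in\mathbb C:\ \min(c,d)\le\operatorname{Re}z\le\max(c,d),\ |\operatorname{Im}z|\le f\}.\tag{2.1}$$

The half-width of $\Omega_\omega$ is

$$a:=\frac{|d-c|}{2}=\frac{\omega\,|1-\omega|\,(\beta-\alpha)}{2(1-\omega\alpha)(1-\omega\beta)},\tag{2.2}$$

which vanishes exactly when $\omega=1$ or $F=0$. Finally, the number

$$q:=\frac{\rho(G)}{1-\beta+\sqrt{(1-\beta)^2+\rho^2(G)}}\in(0,1)\tag{2.3}$$

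satisfies $(q^{-1}-q)/2=(1-\beta)/\rho(G)$. As $1-d=\omega(1-\beta)/(1-\omega\beta)$, it follows that

$$\frac f2\,(q^{-1}-q)=1-d\qquad(0<\omega<1/\beta).\tag{2.4}$$

In (1.4), the matrix $T$ is fixed before $m$ tends to infinity. We therefore need a maximum principle in which the boundary point does not depend on $m$.

**LEMMA 2.1.** *Let $0<s<1$, and let $Q_m$ $(m=1,2,\dots)$ be polynomials with $\deg Q_m\le2m$ and $Q_m(s)=1$. Then $\limsup_{m\to\infty}|Q_m(w)|^{1/m}\ge1$ for some $w$ with $|w|=1$.*

*Proof.* Each $Q_m$ is a product of at most $2m$ factors $(w-\zeta)/(s-\zeta)$. If $|\zeta|<1$, replace this factor by $(1-\bar\zeta w)/(1-\bar\zeta s)$. This does not increase $|Q_m|$ on the unit circle, because the two numerators have equal modulus there and

$$|1-\bar\zeta s|^2-|s-\zeta|^2=(1-s^2)(1-|\zeta|^2)>0.$$

We may thus assume that every factor has the form $\ell(w)=(1-\tau w)/(1-\tau s)$ with $|\tau|\le1$. Then $|\ell|\le2/(1-s)$ on the circle, and Poisson's formula gives

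$$\int\log|\ell|\,d\nu=\log|\ell(s)|=0,\qquad\text{where}\quad d\nu(e^{i\theta}):=\frac{1-s^2}{|e^{i\theta}-s|^2}\,\frac{d\theta}{2\pi}.$$

(For $|\tau|=1$, apply the formula to $t\tau$ and let $t\uparrow1$. The convergence is dominated, since $|1-\tau w|/2\le|1-t\tau w|\le2$.)

The functions $u_m:=m^{-1}\log|Q_m|$ on the circle therefore have integral zero and the common upper bound $2\log(2/(1-s))$. By Fatou's lemma, $\int\limsup_m u_m\,d\nu\ge0$. Hence $\limsup_m u_m(w)\ge0$ at some point $w$. □

**THEOREM 1.** *Let $A$ of* (1.1) *be non-Hermitian, with $I-F$ positive definite. For $0<\omega<1/\beta$, the sets* (2.1) *satisfy*

$$\kappa(\Omega_\omega)\ \ge\ \kappa(\Omega_1)=\frac{\rho(G)}{1-\beta+\sqrt{(1-\beta)^2+\rho^2(G)}}.$$

*Equality holds if and only if $\Omega_\omega$ degenerates to a segment, that is, if and only if $\omega=1$ or $F=0$.*

*Proof.* We show that $\kappa(\Omega_\omega)>q$ if $a>0$, and that $\kappa(\Omega_\omega)=q$ if $a=0$.

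*Lower bound.* Define

$$\psi(w):=\frac{c+d}{2}+\frac a2\,(w^{-1}+w)+\frac f2\,(w^{-1}-w).$$

The points $\psi(e^{i\theta})=(c+d)/2+a\cos\theta-if\sin\theta$ all lie in $\Omega_\omega$. Moreover, $\psi(1)=\max(c,d)<1$, whereas (2.4) and $q^{-1}+q>2$ give

$$\psi(q)\ \ge\ \max(c,d)+1-d\ \ge\ 1.$$

The first inequality is strict if $a>0$. Hence $\psi(s)=1$ for some $s\in[q,1)$, and $s>q$ if $a>0$.

Now take any method (1.2). By (1.3),

$$Q_m(w):=(w/s)^m\,p_m(\psi(w))$$

is a polynomial of degree at most $2m$ with $Q_m(s)=1$. Lemma 2.1 thus provides a point $z=\psi(w)\in\Omega_\omega$ with $\limsup_m|p_m(z)|^{1/m}\ge s$. Choosing the $1\times1$ matrix $T=(z)$ in (1.4), we obtain

$$\kappa(\Omega_\omega)\ge s.\tag{2.5}$$

*Upper bound for $a=0$.* Put $\mathbf y_1:=T\mathbf y_0+\mathbf c$, and for $m\ge2$ use (1.2) with $k=2$ and the constant coefficients

$$\mu_0:=2q/f,\qquad\mu_1:=-2qd/f,\qquad\mu_2:=q^2.$$

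Their sum is $1$ by (2.4). The errors satisfy

$$\begin{bmatrix}\mathbf e_m\\ \mathbf e_{m-1}\end{bmatrix}=C\begin{bmatrix}\mathbf e_{m-1}\\ \mathbf e_{m-2}\end{bmatrix},\qquad C:=\begin{bmatrix}\mu_0(T-dI)&q^2I\\ I&0\end{bmatrix}.$$

If $\sigma(T)\subseteq\Omega_\omega$, every eigenvalue of $T$ has the form $d+if\sin\theta$ with $\theta$ real. Every eigenvalue of $C$ is then a zero of one of the polynomials

$$\lambda^2-2iq\lambda\sin\theta-q^2=(\lambda-qe^{i\theta})(\lambda+qe^{-i\theta}).$$

Thus $\lim_m\|C^m\|^{1/m}=\rho(C)=q$, and so $\kappa(\Omega_\omega)\le q$. □

Theorem 1 contains [2, Thm. 1], which concerns the rectangles with $\omega\ne1$ and

$$0<\omega<\omega_g:=\frac{2(1-\beta)}{1+\rho^2(G)-\beta^2},$$

because $\omega_g<2/(1+\beta)<1/\beta$. The condition $F\ne0$ is tacit in [2], where a side of $\Omega_\omega$ is taken to be a proper subset of $\Omega_\omega$. Our equality statement shows that the strict inequality fails without it.

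The factor $\kappa(\Omega)$ is often defined instead as $\inf_P\limsup_m\max_{z\in\Omega}|p_m(z)|^{1/m}$. With that definition, even Lemma 2.1 can be omitted, since (2.5) follows from $1=|Q_m(s)|\le\max_{|w|=1}|Q_m(w)|$.

The proof also bounds the loss caused by relaxation. With $D:=1-(c+d)/2$, the number $1/s$ is a zero of $(a+f)t^2-2Dt+a-f$. It is the larger zero, because this quadratic is negative at $t=1$. For $\omega\ne1$ and $F\ne0$, (2.5) therefore reads

$$\kappa(\Omega_\omega)\ \ge\ \frac{a+f}{D+\sqrt{D^2-a^2+f^2}}\ >\ q.\tag{2.6}$$

The middle expression is the familiar convergence factor of an ellipse (cf. [7]).

*Example* 2.1. For

$$B=\begin{bmatrix}0&3/2\\-1/2&0\end{bmatrix},$$

we have $\beta=-\alpha=\frac12$ and $\rho(G)=1$. The factor $\omega=\frac13$, which minimizes the spectral radius bound of [2, §2], gives $c=\frac47$, $d=\frac45$, and $f=\frac25$. By (2.6),

$$\kappa(\Omega_{1/3})\ge\frac{18}{11+\sqrt{301}}=0.6349\cdots,\qquad\text{whereas}\qquad\kappa(\Omega_1)=\frac{\sqrt5-1}{2}=0.6180\cdots.$$

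## 3. The skew-Hermitian splitting.

For the splitting $A=(I-G)-F$, the inclusion sets studied in [2, §3] are unions of two disks,

$$\Lambda_r:=\{z\in\mathbb C:\ |z-r|\le r\ \text{ or }\ |z+r|\le r\}\qquad(0<r<\tfrac12).$$

The hybrid scheme proposed there has the iteration matrix $g_\mu(T)$, where $g_\mu(z):=1-\mu(1-z^2)$. Each step costs two multiplications by $T$, so its *effective convergence factor* under the information $\sigma(T)\subseteq\Lambda_r$ is

$$\kappa_h(\mu):=\max_{z\in\Lambda_r}|g_\mu(z)|^{1/2}.$$

**PROPOSITION 3.1** [2, Prop. 3.2]. *For $0<r<\frac12$ and $\mu\in\mathbb C$,*

$$\kappa_h(\mu)\ \ge\ K:=\left[\frac{27r^4}{4(1-r^2)^3}\right]^{1/4}.$$

*Equality holds precisely for $\mu=\mu^*:=(2+r^2)/(2-2r^2)$.*

*Proof.* On the two boundary circles, $v:=|z|^2=2r|\operatorname{Re}z|$ ranges over $[0,4r^2]$, and $\operatorname{Re}(z^2)=v^2/(2r^2)-v$. Substituting this and completing the square in $v$, we find

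$$|g_{\mu^*}(z)|^2=K^4-\frac{2+r^2}{4(1-r^2)}\,(v-v_0)^2,\qquad v_0:=\frac{3r^2}{1-r^2}<4r^2.$$

The maximum principle gives $\kappa_h(\mu^*)=K$.

Next, choose a boundary point $z_0$ with $|z_0|^2=v_0$, and put $\eta:=1-z_0^2$. The same substitution yields $|\eta|^2=1-v_0>0$ and $\operatorname{Re}\eta=\mu^*|\eta|^2$. Since $\bar z_0\in\Lambda_r$ as well,

$$\kappa_h(\mu)^4\ \ge\ \frac{|1-\mu\eta|^2+|1-\mu\bar\eta|^2}{2}\ =\ K^4+|\eta|^2\,|\mu-\mu^*|^2.\qquad\square$$
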